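# On the Superlinear Convergence Constant of GMRES for Clustered Spectra and Coupled Elliptic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unrestarted GMRES for a nonsingular operator $I-T$ on an infinite dimensional Hilbert space, where the singular values of $T$ are $O(j^{-1/r})$. The residuals are known to satisfy $\|r_k\|^{1/k}=O(k^{-1/r})$. We determine the smallest asymptotic constant in this estimate that is valid for all initial residuals and all lower order perturbations of $T$. It is given by a max-min problem for the logarithmic potentials of the eigenvalues of the perturbed operators. If $T$ is, up to lower order, similar to a direct sum of matrices of bounded size, then only the eigenvalues of these matrices enter. The constant depends on their arguments as well as their moduli, and we evaluate it for eigenvalues regularly distributed on a ray, a line or a star. It can be smaller than the constant in Moret's bound by an arbitrarily large factor. We apply the result to matrix pseudodifferential operators on the torus, and to the linearized Gummel iteration at a smooth solution of the drift-diffusion model with Dirichlet boundary conditions.

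**Key words:** GMRES, superlinear convergence, compactness, eigenvalue clustering, logarithmic potentials, elliptic systems.

**AMS(MOS) Classification:** 65F10, 65J10, 47B06, 31A15.

## 1 Introduction.

A system of nonlinear elliptic equations is often solved by treating one equation at a time. When this fixed point iteration is accelerated by Newton's method and GMRES, the linear systems have the operator $A=I-T$, where the derivative $T$ of the fixed point mapping is compact. This paper asks exactly how fast the resulting clustering of the spectrum makes GMRES converge.

Let $M(\epsilon)$ be the number of eigenvalues of $T$ of modulus larger than $\epsilon$, and suppose that

$$M(\epsilon)\le K\epsilon^{-r}\qquad(\epsilon>0).\tag{1.1}$$

For nonsingular diagonalizable $A$, Theorem 5.1 of Kerkhoven and Saad [11] gives $\|r_k\|^{1/k}=O(k^{-1/(r+1)})$. The better exponent $1/r$ is known. It goes back to Winther [17] for conjugate gradients, and to Nevanlinna [14] and Moret [13] for nonsymmetric problems. Moret proved that

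$$\|r_k\|\le\|r_0\|\prod_{j=1}^k s_j(T)\,s_j(A^{-1}),\tag{1.2}$$

where the $s_j$ are singular values. Related estimates were given by Hyvönen and Nevanlinna [10] and by Blechta [4]. What remains to be determined is the *convergence constant*

$$\rho(T,b)=\limsup_{k\to\infty}\,k^{1/r}\|r_k\|^{1/k},\qquad b=r_0.\tag{1.3}$$

A smaller constant improves the residual bound by a factor which is exponential in $k$. Under the hypotheses of [11], (1.2) yields $\rho\le(eK)^{1/r}$ after a change of norm. However, (1.2) ignores the arguments of the eigenvalues, and in general it is sensitive to nonnormality. Francesconi, Karátson, Lados and Rowlett [5] observed numerically that it is not sharp even for skew-adjoint $T$. Hanke [9] studied the analogous sharpness question for the Lanczos method on a model problem.

Our main result, Theorem 4.1, concerns every $T$ with $s_j(T)=O(j^{-1/r})$ and $I-T$ nonsingular. We call $E$ a *lower order perturbation* if $s_j(E)=o(j^{-1/r})$. We show that the supremum of $\rho(T+E,b)$ over $b$ and over lower order $E$ equals the supremum of

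$$\gamma(\sigma)=\max_{\nu\le\sigma}\ \inf_{z\in\mathbb C}\ \exp\int\log|z-w|\,d\nu(w)$$

over the limiting eigenvalue distributions $\sigma$ of the operators $T+E$. Here $\nu$ is a probability measure; precise definitions are in §2. If $T$ differs by a lower order term from an operator $T_0$ which is diagonalizable, or block diagonalizable with blocks of bounded size, then only the eigenvalues of $T_0$ are needed. This includes all the operators of [11], with no regularity of the spectrum beyond (1.1). If the eigenvalues of $T_0$ are positive and satisfy (1.1), for example, we obtain

$$\rho(T,b)\le\left[eK\,\frac{\Gamma(1+r)^2}{\Gamma(1+2r)}\right]^{1/r},$$

and this constant cannot be lowered.

The closest earlier work on sharp constants is that of Beckermann and Kuijlaars [1, 2]. They describe conjugate gradients for sequences of Hermitian matrices with a limiting eigenvalue distribution, using Rakhmanov's constrained equilibrium problem [15]. We owe the constraint $\nu\le\sigma$ to that theory. The new points here are the treatment of nonnormal compact operators with complex spectra and the invariance under lower order terms. For such operators the eigenvalues do not by themselves bound the residuals [7].

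In §3 we extend (1.2) to the singular values of an arbitrary polynomial in $T$. The main theorem is proved in §4, and constants are evaluated in §5. In §6 we show that, for pseudodifferential systems on the torus, the worst case constant depends only on the eigenvalues of the principal symbol. The semiconductor model of [11], with smooth data and Dirichlet conditions, is treated in Appendix A.

All results concern the linear operator equation, in exact arithmetic and without restarting. Sharpness refers to the worst case over $b$ and $E$. A particular operator may converge faster.

## 2 Compact Mappings and Clustering Profiles.

Let $\mathcal H$ be a separable, infinite dimensional, complex Hilbert space, and fix $r>0$. For a bounded operator $S$, let $s_j(S)$ be its distance from the operators of rank less than $j$. Let $\operatorname{vol}(x_1,\dots,x_k)$ be the square root of the Gram determinant. We use the standard inequalities [6]

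$$s_{i+j-1}(S+S')\le s_i(S)+s_j(S'),\qquad s_{i+j-1}(SS')\le s_i(S)s_j(S'),\tag{2.1}$$

$$\operatorname{vol}(Sx_1,\dots,Sx_k)\le s_1(S)\cdots s_k(S)\operatorname{vol}(x_1,\dots,x_k).\tag{2.2}$$

For compact $S$, let $\mu_1,\mu_2,\dots$ be the nonzero eigenvalues, repeated by algebraic multiplicity and ordered by decreasing modulus. They satisfy Weyl's inequality $|\mu_1\cdots\mu_k|\le s_1\cdots s_k$. There is also an orthonormal *Schur system* $e_j$ with $Se_j-\mu_je_j\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$; see [6].

We use the following notation.

- $[S]_r=\limsup_j j^{1/r}s_j(S)$.
- $\Sigma_r=\{S:[S]_r<\infty\}$ and $\Sigma_r^0=\{S:[S]_r=0\}$.
- $\mathcal C(T)$ is the set of $S\in T+\Sigma_r^0$ for which $I-S$ is nonsingular.

By (2.1), $\Sigma_r$ and $\Sigma_r^0$ are two-sided ideals, and the exponents $1/r$ add when operators are multiplied. By Weyl's inequality, each $S\in\Sigma_r$ satisfies (1.1) for some $K$.

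Let $S$ be compact and satisfy (1.1). The eigenvalues that matter at step $k$ have size $k^{-1/r}$. We therefore introduce the measures

$$\sigma_k(S)=\frac1k\sum_j\delta_{k^{1/r}\mu_j}$$

on $\mathbb C^*=\mathbb C\setminus\{0\}$. Each of them satisfies

$$\sigma(\{|w|>t\})\le Kt^{-r}\qquad(t>0).\tag{2.3}$$

Hence every subsequence has a further subsequence which converges vaguely on $\mathbb C^*$. We call the limits the *profiles* of $S$. They also satisfy (2.3).

For $\sigma$ satisfying (2.3), let $\mathcal N(\sigma)$ be the set of probability measures on $\mathbb C$ whose restriction to $\mathbb C^*$ is at most $\sigma$. This set contains $\delta_0$. Put

$$U^\nu(z)=\int\log|z-w|\,d\nu(w),\qquad \gamma(\sigma)=\max_{\nu\in\mathcal N(\sigma)}\inf_{z\in\mathbb C}e^{U^\nu(z)},$$

$$\gamma(S)=\sup\{\gamma(\sigma):\sigma\text{ is a profile of }S\}.$$

The tail bound (2.3) gives tightness and uniform integrability, and hence the following property.

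**(C)** *The probability measures which satisfy (2.3) form a weakly compact set. On this set $\nu\mapsto\int f\,d\nu$ is continuous whenever $f$ is continuous and $O(\log|w|)$ at infinity.*

The potential $U^\nu(z)$ is the decreasing limit, as $\delta\downarrow0$, of

$$U^\nu_\delta(z)=\int\log\max(|z-w|,\delta)\,d\nu(w).$$

It is therefore upper semicontinuous in $\nu$ and in $z$. Since $\mathcal N(\sigma)$ is compact, the maximum defining $\gamma(\sigma)$ is attained. We need the following dual description.

**Lemma 2.1** *Let $g>\gamma(\sigma)$. There are points $z_1,\dots,z_m$, not necessarily distinct, and $\delta\in(0,1)$ such that $\tilde q(w)=\prod_{i=1}^m\max(|w-z_i|,\delta)$ satisfies*

$$\max_{\nu\in\mathcal N(\sigma)}\int\log\tilde q\,d\nu<m\log g.$$

**Proof.** The open sets $\{\nu:U^\nu_\delta(z)<\log g\}$ cover $\mathcal N(\sigma)$. Take a finite subcover, with points $\zeta_1,\dots,\zeta_n$, and decrease the corresponding $\delta$'s to a common value below 1.

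The image of $\mathcal N(\sigma)$ under $\nu\mapsto(U^\nu_\delta(\zeta_i))_{i\le n}$ is compact and convex, and it is disjoint from $[\log g,\infty)^n$. Strict separation gives weights $\alpha_i\ge0$ with sum 1 such that $\max_\nu\sum_i\alpha_iU^\nu_\delta(\zeta_i)<\log g$. This persists for nearby rational weights $m_i/m$. List each $\zeta_i$ exactly $m_i$ times. □

## 3 Residual Norms and Singular Values.

Let $T$ be compact and $A=I-T$ nonsingular. The GMRES residual norm $\|r_k\|$ is the minimum of $\|p(A)b\|$ over polynomials of degree at most $k$ with $p(0)=1$. It is convenient to work with the corresponding quantity for Arnoldi's process,

$$h_k=h_k(T,b)=\min\{\|p(T)b\|:p\text{ monic of degree }k\}.$$

We have $h_{k+1}\le\|T\|h_k$, and

$$V_k:=\operatorname{vol}(b,Tb,\dots,T^{k-1}b)=h_0h_1\cdots h_{k-1}.$$

If $V_k\ne0$, then $\|r_k\|=V_{k+1}/\operatorname{vol}(Ab,\dots,A^kb)$. If $V_k=0$, then $h_k$ and $r_k$ both vanish. Applying (2.2) to $A^{-1}$ and to $A$ gives

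$$\|r_k\|\le h_k\prod_{j=1}^ks_j(A^{-1}),\qquad h_k\le\|r_k\|\prod_{j=1}^ks_j(A).\tag{3.1}$$

The operators $A^{\pm1}-I$ are compact, so both products are at most $e^{o(k)}$. Thus

$$\rho(T,b)=\limsup_{k\to\infty}k^{1/r}h_k^{1/k}.\tag{3.2}$$

The next estimate extends Moret's determinant argument. Together with (3.1), it reduces to (1.2) when $q(z)=z$.

**Theorem 3.1** *For every monic polynomial $q$ of degree $m\ge1$ and every $k\ge m$,*

$$h_k\le\|T\|^{m-1}\|b\|\prod_{j=1}^{k-m+1}s_j(q(T))^{1/m}.\tag{3.3}$$

**Proof.** Assume $h_k\neq0$ and put $n=k-m+1$. The polynomials $1,\dots,z^{m-1},q,zq,\dots,z^{n-1}q$ are monic of degrees $0,\dots,k$. Therefore

$$V_{k+1}=\operatorname{vol}\big(b,\dots,T^{m-1}b,\ q(T)b,\dots,q(T)T^{n-1}b\big)\le V_mV_n\prod_{j=1}^ns_j(q(T)).$$

Here we used (2.2), and the fact that the volume of a union of two families is at most the product of their volumes. Moreover,

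$$V_m\le\|T\|^{m(m-1)/2}\|b\|^m,\qquad V_{k+1}/V_n=h_n\cdots h_k\ge\|T\|^{-m(m-1)/2}h_k^m.$$

Combining these inequalities and taking $m$-th roots gives (3.3). □

Note that almost $k$ singular values enter (3.3), whatever the fixed degree $m$. The zeros of $q$ are also allowed to depend on $k$.

## 4 Effect of Clustering on the Convergence Constant.

We call $T_0$ *block diagonalizable* if, for some bounded and boundedly invertible $X$, the operator $X^{-1}T_0X$ is an orthogonal direct sum of matrices of bounded order. The blocks may be defective. Blocks of order one give the diagonalizable operators of [11], and for these $T_0\in\Sigma_r$ is equivalent to a bound of the form (1.1).

**Theorem 4.1** *Let $T\in\Sigma_r$, let $I-T$ be nonsingular, and define*

$$\rho^*(T)=\sup\{\rho(S,b):S\in\mathcal C(T),\ b\in\mathcal H\}.$$

*(a) We have $\rho^*(T)=\sup\{\gamma(S):S\in\mathcal C(T)\}$.*

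*(b) If $T-T_0\in\Sigma_r^0$ and $T_0$ is block diagonalizable, then $\rho^*(T)=\gamma(T_0)$. In particular, for every initial residual,*

$$\|r_k\|\le\left[\frac{\gamma(T_0)+o(1)}{k^{1/r}}\right]^k.$$

*Moreover, $\rho(S,b)=\gamma(T_0)$ for some $S\in\mathcal C(T)$ and some $b$.*

The perturbations in (a) are needed. The weighted shift $Te_j=j^{-1/r}e_{j+1}$ has no eigenvalues, so $\gamma(T)=0$, whereas $\rho(T,e_1)=e^{1/r}$.

We prove three propositions and combine them in §4.4.

### 4.1 From residuals to eigenvalues

Slow convergence need not be visible in the spectrum of $T$. We show that it is visible in the spectrum of a very small perturbation. The construction is a version of the familiar corner perturbation of a Jordan block.

**Proposition 4.1** *Let $T$ be compact, let $I-T$ be nonsingular, and let $\rho(T,b)>0$. For any positive numbers $\eta_j$ there is a compact $E$ with $s_j(E)\le\eta_j$ for all $j$ and with the following property. If $T+E$ satisfies (1.1) for some $K$, then $\gamma(T+E)\ge\rho(T,b)$.*

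**Proof.** Write $\rho=\rho(T,b)$. Since $\rho>0$, Arnoldi's process does not terminate. It produces orthonormal vectors $v_1,v_2,\dots$ in which $T$ has a Hessenberg matrix with subdiagonal entries $\beta_j=h_j/h_{j-1}>0$. By compactness, $\beta_j\le\|Tv_j\|\to0$.

Choose $0=k_0<k_1<\cdots$ such that $g_n=k_n^{1/r}h_{k_n}^{1/k_n}\to\rho$. Let the sequence grow so fast that

$$\beta_{k_n}\le2^{-n-1}\min_{j\le n}\eta_j,\qquad k_{n-1}\log k_n+|\log h_{k_{n-1}}|=o(k_n).\tag{4.1}$$

With unimodular numbers $\tau_n$ to be chosen below, set

$$Ev_{k_n}=\beta_{k_n}\big(\tau_nv_{k_{n-1}+1}-v_{k_n+1}\big)\qquad(n\ge1),$$

and let $E$ vanish on the orthogonal complement of the vectors $v_{k_n}$. Then $E$ is compact and $s_j(E)\le2\sum_{n\ge j}\beta_{k_n}\le\eta_j$.

Each space $\operatorname{span}\{v_1,\dots,v_{k_n}\}$ is invariant under $T+E$, and the matrix of $T+E$ on it is block upper triangular. The $n$-th diagonal block has order $m_n=k_n-k_{n-1}$. It is the corresponding Hessenberg block of $T$, with $\tau_n\beta_{k_n}$ added in the upper right corner. Its characteristic polynomial is therefore

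$$\chi_n(z)=\pi_n(z)-\tau_nc_n,\qquad c_n=\beta_{k_{n-1}+1}\cdots\beta_{k_n}=h_{k_n}/h_{k_{n-1}},$$

where $\pi_n$ does not depend on the $\tau$'s.

Fix a dense sequence $\zeta_1,\zeta_2,\dots$ in $\mathbb C$. The $(n+1)$-th roots of unity are at least $4/(n+1)$ apart. Each of the $n$ numbers $\pi_n(k_n^{-1/r}\zeta_i)/c_n$, $i\le n$, is thus within $1/(n+1)$ of at most one of them. Let $\tau_n$ be a root which is not excluded in this way. Then

$$|\chi_n(k_n^{-1/r}\zeta_i)|\ge c_n/(n+1)\qquad(i\le n).$$

Multiply the zeros of $\chi_n$ by $k_n^{1/r}$, and let $\nu_n$ be the normalized counting measure of the resulting points. For $i\le n$,

$$\begin{aligned}
U^{\nu_n}(\zeta_i)&\ge\frac1r\log k_n+\frac1{m_n}\log\frac{c_n}{n+1}\\
&=\frac{k_n}{m_n}\log g_n-\frac{r^{-1}k_{n-1}\log k_n+\log h_{k_{n-1}}+\log(n+1)}{m_n}.
\end{aligned}$$

By (4.1), the right-hand side tends to $\log\rho$.

Suppose that $T+E$ satisfies (1.1). On $\mathbb C^*$ we have $\nu_n\le(k_n/m_n)\,\sigma_{k_n}(T+E)$. Along a subsequence, $\sigma_{k_n}(T+E)$ tends to a profile $\sigma$ and, by (C), $\nu_n$ tends to some $\nu\in\mathcal N(\sigma)$. Upper semicontinuity in $\nu$ gives $U^\nu(\zeta_i)\ge\log\rho$ for every $i$. Upper semicontinuity in $z$ extends this inequality to all of $\mathbb C$. Hence $\gamma(\sigma)\ge\rho$. □

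### 4.2 From eigenvalues to residuals

Multiple or nearly multiple eigenvalues can make GMRES faster than the profile suggests. A lower order perturbation suffices to separate them.

**Proposition 4.2** *Let $S\in\Sigma_r$ and let $I-S$ be nonsingular. There are $S'\in\mathcal C(S)$ and $b\in\mathcal H$ with $\rho(S',b)\ge\gamma(S)$.*

**Proof.** Assume $\gamma(S)>0$, so that $S$ has infinitely many eigenvalues $\mu_j$. We first work at a single scale.

*Claim.* Let $0<g<\gamma(S)$, $\eta>0$ and $j_0$ be given. There are $k>j_0$, a set $\mathcal I$ of $k+1$ indices larger than $j_0$, and nonzero points $z_j$, $j\in\mathcal I$, such that

$$|z_i-k^{1/r}\mu_i|\le\eta,\qquad\prod_{j\in\mathcal I\setminus\{i\}}|z_i-z_j|>g^k\qquad(i\in\mathcal I).\tag{4.2}$$

To prove this, choose a profile $\sigma$ and $\nu\in\mathcal N(\sigma)$ with $\inf U^\nu>\log g$. The measure $\nu$ has no atoms, because its potential is bounded below. Let $k$ run through a sequence along which $\sigma_k(S)\to\sigma$.

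We can select $k+1$ of the points $w_j=k^{1/r}\mu_j$, $j>j_0$, so that their normalized counting measures converge weakly to $\nu$. Indeed, cover all but $\epsilon$ of the mass of $\nu$ by finitely many disjoint sets $Y$, relatively compact in $\mathbb C^*$, of diameter less than $\epsilon$ and with $\sigma(\partial Y)=0$. Since $\sigma_k(Y)\to\sigma(Y)\ge\nu(Y)$, we can take $(\nu(Y)-o(1))k$ points from each $Y$ and complete the selection arbitrarily. Then let $\epsilon\to0$ slowly with $k$. Call the selected index set $\mathcal I$.

For $\eta<1$ and $t>0$,

$$\log\max(t-\eta,\eta)\ge\log t+\log(1-\sqrt\eta)-(\log2)\,\mathbf 1_{\{t<\sqrt\eta\}}.$$

The $\nu$-mass of a disk of radius $\sqrt\eta$ tends to zero with $\eta$, uniformly in the center. After decreasing $\eta$ we therefore have

$$\int\log\max(|z-w|-\eta,\eta)\,d\nu(w)>\log g\qquad(z\in\mathbb C).$$

Put $f_R(t)=\log\min\{\max(t-\eta,\eta),R\}$ and $F_R(z)=\int f_R(|z-w|)\,d\nu(w)$. The functions $F_R$ are continuous on the Riemann sphere, with $F_R(\infty)=\log R$. The open sets $\{F_R>\log g\}$ increase with $R$ and cover the sphere. Hence $\min F_R>\log g$ for some $R$.

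Since $f_R$ is bounded and Lipschitz, the averages $(k+1)^{-1}\sum_{j\in\mathcal I}f_R(|z-w_j|)$ converge to $F_R(z)$ uniformly in $z$. Omitting one bounded term, we find for large $k$ that

$$\prod_{j\ne i}\max(|w_i-w_j|-\eta,\eta)>g^k\qquad(i\in\mathcal I).$$

As in the construction of Fekete points, let the $z_j$ maximize $\prod_{i<j}|z_i-z_j|$ subject to $|z_j-w_j|\le\eta$. The maximum is positive. Thus $z_i$ maximizes $\sum_{j\ne i}\log|z-z_j|$ on the disk $|z-w_i|\le\eta$. Comparison with the mean over the boundary circle gives

$$\prod_{j\ne i}|z_i-z_j|\ge\prod_{j\ne i}\max(|w_i-z_j|,\eta)\ge\prod_{j\ne i}\max(|w_i-w_j|-\eta,\eta)>g^k.$$

If some $z_j$ is zero, we move it slightly within its disk. This proves the claim.

Now fix $0<\delta<\|(I-S)^{-1}\|^{-1}$. Apply the claim successively with $g_n\uparrow\gamma(S)$ and $\eta_n=4^{-1/r}\delta/n$. We obtain disjoint sets $\mathcal I_n$ and integers $k_n\ge2k_{n-1}$. The first $n$ stages use at most $4k_n$ indices.

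For $j\in\mathcal I_n$ put $\lambda_j=k_n^{-1/r}z_j$ and $Ee_j=(\lambda_j-\mu_j)e_j$, where $e_j$ is the Schur system of $S$. Let $E$ vanish on the orthogonal complement of these vectors. The entries of $E$ from stage $n$ have modulus at most $\eta_nk_n^{-1/r}$. Hence $\|E\|\le\delta$ and $E\in\Sigma_r^0$. Thus $S'=S+E$ lies in $\mathcal C(S)$, and by triangularity every $\lambda_j$ is an eigenvalue of $S'$.

Renumber these eigenvalues $\lambda_1,\lambda_2,\dots$, stage by stage. They are nonzero, so there are unit vectors $y_l$ with $S'^*y_l=\bar\lambda_ly_l$. Let $b=\sum_l l^{-2}\xi_ly_l$, where the $\xi_l$ are independent and uniform on the unit disk. Conditioning on the other variables shows that $|(b,y_l)|<l^{-3}/2$ has probability at most $l^{-2}/4$. These probabilities have sum less than 1. We can therefore fix $b$ with $|(b,y_l)|\ge l^{-3}/2$ for all $l$.

Let $p$ be monic of degree $k=k_n$. Its divided difference at the $k+1$ eigenvalues of stage $n$ is

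$$1=\sum_i\frac{p(\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}.$$

By (4.2), one of these eigenvalues satisfies $|p(\lambda_l)|\ge(g_nk^{-1/r})^k/(k+1)$. Since $l\le 4k$ and $\|p(S')b\|\ge|p(\lambda_l)|\,|(b,y_l)|$, we get

$$h_k(S',b)\ge\frac{(g_nk^{-1/r})^k}{2(k+1)(4k)^3}.$$

The result follows from (3.2). □

### 4.3 The block diagonalizable case

A lower order term may destroy the eigenbasis, so the usual estimate through the condition number of the eigenvectors is not available. We use Theorem 3.1 in its place.

**Proposition 4.3** *Let $T_0\in\Sigma_r$ be block diagonalizable and let $T\in\mathcal C(T_0)$. Then $\rho(T,b)\le\gamma(T_0)$ for every $b$.*

**Proof.** Let $k$ run through a sequence along which $k^{1/r}h_k^{1/k}\to\rho(T,b)$ and $\sigma_k(T_0)\to\sigma$. Fix $g>\gamma(\sigma)$. Take $z_i$, $m$, $\delta$ and $\tilde q$ from Lemma 2.1, and put $q(w)=\prod_i(w-z_i)$. Then $|q|\le\tilde q$ and $\tilde q\ge\delta^m$.

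A similarity changes $h_k$ only by a bounded factor. We may thus assume that $T_0$ is a direct sum of upper triangular blocks of order at most $N$. Let $D$ be its diagonal part. The $j$-th largest norm of a block is at most $s_j(T_0)$. Conjugating each block by $\operatorname{diag}(1,t,t^2,\dots)$, with $0<t<1$, reduces the norm of its strictly upper triangular part to at most $Nt$ times the norm of the block. Consequently, for every $\theta\in(0,1)$, $T$ is similar to an operator

$$S=D+W,\qquad[W]_r\le\theta.$$

Write $S_k$, $D_k$, $W_k$ for these operators multiplied by $k^{1/r}$. Apply Theorem 3.1 to $S$ with the monic polynomial $k^{-m/r}q(k^{1/r}z)$. This gives

$$\log\big(k^{1/r}h_k^{1/k}\big)\le\frac1{mk}\sum_{j=1}^{k-m+1}\log s_j(q(S_k))+o(1).\tag{4.3}$$

Fix $\epsilon\in(0,1/2)$ and put $l=\lceil\epsilon k\rceil$. Below, $C$ depends only on $q$, $\delta$, $r$ and $D$, while $C_\epsilon$ may also depend on $\epsilon$.

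Expand $q(D_k+W_k)$ into products of $D_k$ and $W_k$ and use (2.1). We obtain $s_j(q(S_k))\le C(k/j)^{m/r}$ for $j_0\le j\le k$, where $j_0$ may depend on $\theta$ but not on $k$. The terms with $j<j_0$ contribute at most $O(\log k)$ to the sum in (4.3). Hence

$$\frac1k\sum_{j\le l}\log s_j(q(S_k))\le C\epsilon\log(e/\epsilon)+o(1).\tag{4.4}$$

Every term in the expansion of $q(S_k)-q(D_k)$ contains a factor $W_k$. So (2.1) also gives $s_l(q(S_k)-q(D_k))\le C_\epsilon\theta$ for large $k$, and therefore

$$s_{l+j}(q(S_k))\le s_j(q(D_k))+C_\epsilon\theta.\tag{4.5}$$

List the eigenvalues $w$ of $D_k$ with $\tilde q(w)>\tilde q(0)$ as $w_1,w_2,\dots$, with multiplicity and in decreasing order of $\tilde q$. If the list is finite, continue it with zeros. Since $D_k$ is diagonal, $s_j(q(D_k))\le\tilde q(w_j)$. Using (4.5) and $\tilde q\ge\delta^m$, we find

$$\frac1k\sum_{j=l+1}^{k-m+1}\log s_j(q(S_k))\le\frac1k\sum_{j=1}^k\log\tilde q(w_j)+C\epsilon+C_\epsilon\theta+o(1).\tag{4.6}$$

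The probability measures $k^{-1}\sum_{j\le k}\delta_{w_j}$ are dominated by $\sigma_k(T_0)$ on $\mathbb C^*$, so their limit points lie in $\mathcal N(\sigma)$. By (C) and Lemma 2.1, the first term on the right of (4.6) has upper limit less than $m\log g$. Combining (4.3), (4.4) and (4.6) yields

$$\log\rho(T,b)\le\log g+C\epsilon\log(e/\epsilon)+C_\epsilon\theta.$$

Let $\theta\to0$, then $\epsilon\to0$, and finally $g\downarrow\gamma(\sigma)$. □

### 4.4 Proof of Theorem 4.1

Let $S\in\mathcal C(T)$ and $\rho(S,b)>0$. Apply Proposition 4.1 to $S$, with $\eta_j=2^{-j}\|(I-S)^{-1}\|^{-1}$. Then $S+E\in\mathcal C(T)$. This operator belongs to $\Sigma_r$ and so satisfies (1.1). Hence $\rho(S,b)\le\gamma(S+E)$, which is one inequality in (a). Proposition 4.2 gives the other.

In (b), Proposition 4.3 gives $\rho^*(T)\le\gamma(T_0)$. Only finitely many blocks of $T_0$ have the eigenvalue 1. Replacing them by zero gives a member of $\mathcal C(T)$ with the same profiles as $T_0$. Proposition 4.2, applied to this member, shows that the value $\gamma(T_0)$ is attained. □

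## 5 Explicit Constants.

We evaluate $\gamma$ by superposing equilibrium measures, a device used for real intervals in [1] and [12]. The facts we need from potential theory are in [16].

Let $G$ be a compact set, star-shaped with respect to 0 and containing more than one point. Let $\omega$ be its equilibrium measure and $\operatorname{cap}G$ its capacity. The Green function $g_G=U^\omega-\log\operatorname{cap}G$ is nonnegative and vanishes on $G$. Let $\omega_s$ be the equilibrium measure of $s^{-1/r}G$, and define $\sigma_G=\int_0^\infty\omega_s\,ds$ on $\mathbb C^*$. By Fubini's theorem,

$$\sigma_G(\{|w|>t\})=t^{-r}\int|w|^r\,d\omega(w).\tag{5.1}$$

**Theorem 5.1** *We have $\gamma(\sigma_G)=e^{1/r}\operatorname{cap}G$. If $\sigma$ satisfies (2.3) and $\int g_G\,d\sigma\le\int g_G\,d\sigma_G$, then $\gamma(\sigma)\le e^{1/r}\operatorname{cap}G$.*

**Proof.** The measure $\nu_0=\int_0^1\omega_s\,ds$ belongs to $\mathcal N(\sigma_G)$, and

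$$U^{\nu_0}\ge\int_0^1\log(s^{-1/r}\operatorname{cap}G)\,ds=\log\operatorname{cap}G+1/r.$$

This gives the lower bound for $\gamma(\sigma_G)$. Equality holds on $G$, because $G\subset s^{-1/r}G$ for $s\le1$.

For $s\ge1$ the measure $\omega_s$ is carried by $G$. Therefore

$$\int g_G\,d\sigma_G=\int g_G\,d\nu_0=\int U^{\nu_0}d\omega-\log\operatorname{cap}G=1/r.$$

Since $g_G(0)=0$, every $\nu\in\mathcal N(\sigma)$ satisfies

$$\inf U^\nu\le\int U^\nu d\omega=\log\operatorname{cap}G+\int g_G\,d\nu\le\log\operatorname{cap}G+1/r.$$

This proves the upper bound, which applies in particular to $\sigma=\sigma_G$. □

For $s>0$ put $\kappa(s)=\Gamma(1+2s)/\Gamma(1+s)^2$. By the strict logarithmic convexity of $\Gamma$, $\kappa(s)>1$.

**Corollary 5.1** *Let $\sigma$ satisfy (2.3) with $K>0$.*

*(a) We have $\gamma(\sigma)\le(eK)^{1/r}$. Suppose that in polar coordinates $d\sigma=rt^{-r-1}dt\,d\vartheta$, where $\vartheta$ is a measure of mass $K$ on the circle. Then equality holds if and only if $\vartheta$ is uniform.*

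*(b) If $\sigma$ is carried by $\ell\ge1$ equally spaced rays from the origin, then*

$$\gamma(\sigma)\le\left[\frac{eK}{\kappa(r/\ell)}\right]^{1/r}.\tag{5.2}$$

*Equality holds if, for every $t>0$, each ray has mass $Kt^{-r}/\ell$ in $\{|w|>t\}$.*

**Proof.** For (a), let $G$ be the disk of radius $K^{1/r}$. Its Green function is a nondecreasing function of $|w|$, so (2.3) and (5.1) give $\int g_G\,d\sigma\le\int g_G\,d\sigma_G$. Theorem 5.1 gives the bound, with equality for uniform $\vartheta$.

Conversely, assume equality and let $\nu$ be a maximizer. The largest value of $U^\nu(0)$ on $\mathcal N(\sigma)$ is $r^{-1}\log(eK)$. It is attained only by the restriction of $\sigma$ to $\{|w|>K^{1/r}\}$, so $\nu$ is this restriction. Then $U^\nu$ is harmonic inside $G$ and has a minimum at 0, so it is constant there. Expanding it in powers of $z$ gives $\int w^{-n}d\nu=0$ for all $n\ge1$. All Fourier coefficients of $\vartheta$ other than the mean therefore vanish.

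For (b), rotate the rays and take $G=\{z:(z/a)^\ell\in[0,1]\}$ with $a>0$. Then $\operatorname{cap}G=4^{-1/\ell}a$. The measure $\omega$ is invariant under rotation by $2\pi/\ell$, and its image under $z\mapsto(z/a)^\ell$ is the arcsine law. Hence

$$\int|w|^rd\omega=\frac{a^r}\pi\int_0^1\frac{x^{r/\ell}\,dx}{\sqrt{x(1-x)}}=(\operatorname{cap}G)^r\kappa(r/\ell).$$

Choose $a$ so that this equals $K$. On the rays, $g_G$ is again a nondecreasing function of $|w|$, and Theorem 5.1 applies. □

Thus, among homogeneous profiles, Moret's constant $(eK)^{1/r}$ is sharp only when the arguments are uniformly distributed. For $r=\ell=2$ the gain in (5.2) is a factor $\sqrt2$ per step. This agrees with the factor found experimentally in [5, §2.5.3]. We do not prove the bound for finite $k$ which is suggested there.

## 6 Coupled Elliptic Systems.

Linearizing a decoupling iteration for an elliptic system leads to a matrix of operators of negative order. Such an operator need not be diagonalizable. We show that on the torus it is nevertheless covered by Theorem 4.1(b).

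Let $\mathcal H=L^2(\mathbb T^d;\mathbb C^N)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $a(x,\xi)$ be an $N\times N$ matrix function, smooth for $\xi\ne0$ and positively homogeneous of degree $-\alpha<0$ in $\xi$. Put $r=d/\alpha$. The operator $\operatorname{Op}(a)$ sends $e^{i\xi\cdot x}v$ to $e^{i\xi\cdot x}a(x,\xi)v$ for $\xi\in\mathbb Z^d\setminus\{0\}$, and it annihilates constants. In terms of the eigenvalues $\lambda_i(x,\xi)$ of $a(x,\xi)$, define a measure $\sigma_a$ on $\mathbb C^*$ by

$$\int f\,d\sigma_a=(2\pi)^{-d}\int_{\mathbb T^d}\int_{\mathbb R^d}\sum_{i=1}^Nf(\lambda_i(x,\xi))\,d\xi\,dx,\qquad f\in C_c(\mathbb C^*).\tag{6.1}$$

**Theorem 6.1** *The operator $\operatorname{Op}(a)$ differs by an element of $\Sigma_r^0$ from an orthogonal direct sum $T_0\in\Sigma_r$ of $N\times N$ matrices whose only profile is $\sigma_a$. Consequently, if $T-\operatorname{Op}(a)\in\Sigma_r^0$ and $I-T$ is nonsingular, then $\rho^*(T)=\gamma(\sigma_a)$.*

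**Proof.** For $n\ge1$, divide the lattice points of $[-4^{n+1},4^{n+1})^d\setminus[-4^n,4^n)^d$ into cubes $Q$ of side $2^n$, and choose $\xi_Q\in Q$. The finitely many remaining frequencies contribute an operator of finite rank and will be ignored.

For $x\in2\pi2^{-n}\{0,\dots,2^n-1\}^d$ put

$$\psi_{Q,x}(y)=(2\pi\cdot2^n)^{-d/2}\sum_{\xi\in Q}e^{i\xi\cdot(y-x)}.$$

For each $Q$ these functions form an orthonormal basis for the frequencies in $Q$. For $v\in\mathbb C^N$ define

$$T_0(\psi_{Q,x}v)=\psi_{Q,x}\,a(x,\xi_Q)v,\qquad\Lambda(\psi_{Q,x}v)=|\xi_Q|^{-\alpha}\psi_{Q,x}v.$$

Write $a=\sum_{m\in\mathbb Z^d}e^{im\cdot x}a_m(\xi)$. By smoothness,

$$\|a_m(\xi)\|+|\xi|\,\|\nabla a_m(\xi)\|\le c_m|\xi|^{-\alpha},\qquad\sum_m c_m<\infty.$$

It follows that $T_0\Lambda^{-1}$ and $W=(\operatorname{Op}(a)-T_0)\Lambda^{-1}$ are bounded. It also follows that, for unit vectors $v$,

$$\|W(\psi_{Q,x}v)\|\le|\xi_Q|^\alpha\big\|\psi_{Q,x}\,\big(a(\cdot,\xi_Q)-a(x,\xi_Q)\big)v\big\|+O(2^{-n}).$$

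The functions $|\xi_Q|^\alpha a(\cdot,\xi_Q)$ are uniformly Lipschitz, and $|\psi_{Q,x}|^2$ is a Fejér kernel centered at $x$. The right-hand side therefore tends to zero as $n\to\infty$, uniformly in $Q$ and $x$.

Let $v$ run through the coordinate vectors, and number the resulting basis $e_1,e_2,\dots$ by increasing $|\xi_Q|$. Then $\|We_i\|\to0$ and $\|\Lambda e_i\|\le Ci^{-1/r}$. In particular $T_0\in\Sigma_r$. Splitting the columns of $W\Lambda$ into $i\le j$, $j<i\le Rj$ and $i>Rj$ gives

$$s_{2j}(W\Lambda)\le Cj^{-1/r}\Big(\frac1j\sum_{j<i\le Rj}\|We_i\|^2\Big)^{1/2}+C\|W\|(Rj)^{-1/r}.$$

Letting $j\to\infty$ and then $R\to\infty$ shows that $W\Lambda\in\Sigma_r^0$.

Finally, $k^{1/r}a(x,\xi_Q)=a(x,k^{-1/d}\xi_Q)$. Thus $\int f\,d\sigma_k(T_0)$ is a Riemann sum for (6.1), with cells of volume $(2\pi)^d/k$. The diameters of the cells tend to zero on compact subsets of $\{\xi\ne0\}$. The integrand is bounded, continuous for $\xi\neq0$, and zero for large $|\xi|$. Hence $\sigma_k(T_0)\to\sigma_a$. The last assertion follows from Theorem 4.1(b). □

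The condition $T-\operatorname{Op}(a)\in\Sigma_r^0$ holds for every classical pseudodifferential operator of order $-\alpha$ with principal symbol $a$. The eigenvalues of $T$ itself are not required to follow the distribution $\sigma_a$. That small perturbations can restore this distribution is familiar from the semiclassical results of Hager and Sjöstrand [8].

As an example, let $T=(1-\Delta)^{-1}B(x)$ on $\mathbb T^2$, with $B$ smooth and $I-T$ nonsingular. This is the derivative of the Picard iteration for a system $-\Delta u+u=F(x,u)$. Suppose that the eigenvalues of $B(x)$ are real and nonnegative. Then $r=1$, and Theorem 6.1 and (5.2) give

$$\rho^*(T)=\frac e{8\pi}\int\operatorname{tr}B(x)\,dx.$$

The same Riemann sums, applied to the singular values of the blocks, show that (1.2) gives the constant $\frac e{4\pi}\int\sum_is_i(B(x))\,dx$. This is at least twice as large, and the ratio is unbounded over nonnormal $B$.

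## 7 Conclusion

For nonsingular $I-T$ with $s_j(T)=O(j^{-1/r})$, we have identified the worst case constant of superlinear convergence of GMRES over initial residuals and lower order perturbations. It is determined by eigenvalue profiles through one extremal problem. When the leading part of $T$ is block diagonalizable, as it is for pseudodifferential systems on the torus, only the eigenvalues of that part matter. The results are asymptotic. They do not say after how many steps this regime begins, and they do not address discretization or the outer Newton iteration.

## A Gummel's Iteration for the Semiconductor Model

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary. Let $(u,v,w)$ be a real solution, smooth on $\bar\Omega$, of the model in [11]:

$$\nabla\cdot(n\nabla v)=0,\qquad\nabla\cdot(p\nabla w)=0,\qquad-\Delta u+n-p-k_1=0,$$

where $n=e^{u-v}$, $p=e^{w-u}$ and $k_1$ is the doping. We impose Dirichlet conditions on the whole boundary. Gummel's iteration solves the first two equations for $v$ and $w$, and then the third for a new $u$.

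Put $L=-\Delta$, $L_n=-\nabla\cdot n\nabla$ and $L_p=-\nabla\cdot p\nabla$, with homogeneous Dirichlet conditions. Put $B_n=n\nabla v\cdot\nabla$ and $B_p=p\nabla w\cdot\nabla$. The fields $n\nabla v$ and $p\nabla w$ are divergence free. Hence $B_n$ and $B_p$ are skew-symmetric, and $L_n+B_n$ and $L_p-B_p$ are invertible. Linearizing the three equations gives the derivative of the iteration,

$$T=(L+n+p)^{-1}\big[n(L_n+B_n)^{-1}B_n-p(L_p-B_p)^{-1}B_p\big].$$

We consider it on $\mathcal H=H^2(\Omega)\cap H_0^1(\Omega)$ with the norm $\|L\cdot\|_{L^2}$. Let $J=n\nabla v-p\nabla w$ and

$$K=(2\pi)^{-d}\operatorname{meas}\{(x,\xi)\in\Omega\times\mathbb R^d:|J(x)\cdot\xi|>|\xi|^4\}.$$

**Theorem A.1** *Under these assumptions, let $I-T$ be nonsingular and let $r=d/3$. Then $T\in\Sigma_r$ and*

$$\rho^*(T)=\left[\frac{eK}{\kappa(d/6)}\right]^{3/d}.$$

*In particular, for $d=3$ and every initial residual,*

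$$\|r_k\|\le\left[\frac{e\int_\Omega|J|\,dx+o(1)}{48\pi k}\right]^k.$$

**Proof.** We use the standard fact that a bounded map from $L^2$ into $H^s$, on $\Omega$ or on a torus, belongs to $\Sigma_{d/s}$ as an operator on $L^2$. The letter $R$ denotes various first order differential operators with smooth coefficients.

The operator $T$ is unitarily equivalent to $LTL^{-1}$ on $L^2(\Omega)$. Since $(L_n+B_n)n^{-1}=L+R$, we have

$$n(L_n+B_n)^{-1}=L^{-1}-(L+R)^{-1}RL^{-1}\in L^{-1}+\Sigma_{d/3}.$$

The same holds for $p(L_p-B_p)^{-1}$. Also $B_nL^{-1},B_pL^{-1}\in\Sigma_d$ and $L(L+n+p)^{-1}\in I+\Sigma_{d/2}$. Therefore

$$LTL^{-1}-Z\in\Sigma_{d/4}\subset\Sigma_r^0,\qquad Z=L^{-1}(J\cdot\nabla)L^{-1}\in\Sigma_r.$$

The operator $Z$ is real and skew-adjoint. It is thus diagonalizable, and its eigenvalues are divided equally between the two halves of the imaginary axis. By Theorem 4.1(b) and Corollary 5.1(b) with $\ell=2$, it remains to show that

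$$j^{1/r}s_j(Z)\to K^{1/r}.\tag{A.1}$$

(If $K=0$, the profile is then zero and $\rho^*(T)=0$.) This is a Weyl formula of the kind proved by Birman and Solomyak [3]. We deduce it from Theorem 6.1.

Place $\bar\Omega$ in a torus, whose period is immaterial by scaling, and extend functions by zero. Let $P=(1-\Delta)^{-1}$ on the torus. Take $\chi,\phi\in C_c^\infty(\Omega)$, with $0\le\chi\le1$ and $\phi=1$ near the support of $\chi$. Define $Z_\chi$ and $K_\chi$ by replacing $J$ with $\chi J$. Commuting $\phi$ with the Laplacian gives

$$L^{-1}\phi=\phi P+L^{-1}RP,\qquad\phi L^{-1}=P\phi+PRL^{-1}.$$

Hence $Z_\chi-\phi P(\chi J\cdot\nabla)P\phi\in\Sigma_{d/4}$. The subtracted operator is classical of order $-3$, with principal symbol $i\chi J\cdot\xi/|\xi|^4$. Theorem 6.1 with $N=1$, together with (2.1), gives $j^{1/r}s_j(Z_\chi)\to K_\chi^{1/r}$.

Now let $\chi=1$ outside a boundary layer of width $\delta$. For $h\le\delta$, this layer meets $O(\delta h^{-d})$ cubes of a grid of side $h$. Approximate a bounded $H^2$ extension of $L^{-1}f$ by linear functions on these cubes. This approximates $(1-\chi)L^{-1}$ with rank $O(\delta h^{-d})$ and error $O(h^2)$. Thus $[L^{-1}(1-\chi)]_{d/2}=O(\delta^{2/d})$, and so $[Z-Z_\chi]_r=O(\delta^{2/d})$.

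Apply (2.1) to $Z=Z_\chi+(Z-Z_\chi)$ and to $Z_\chi=Z-(Z-Z_\chi)$, with index $\lceil\epsilon j\rceil$ on the second term. Let $j\to\infty$, then $\delta\to0$, and then $\epsilon\to0$. Since $K_\chi\to K$, this gives (A.1).

For $d=3$, polar coordinates give $K=(12\pi^2)^{-1}\int_\Omega|J|\,dx$, and $\kappa(1/2)=4/\pi$. □

The upper bound also holds for GMRES in the $L^2$ norm. Indeed, $T$ maps $L^2(\Omega)$ boundedly into $\mathcal H$. Hence $h_{k+1}(T,b)$ in $L^2$ is at most a constant times $h_k(T,Tb)$ in $\mathcal H$.
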